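\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf
On planar formation control without reflection \\
and without hierarchy, for any number of agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers $n$ point agents in the plane which all descend one potential, made of squared-distance errors and signed-area errors. The law was introduced for three and four agents, and was later replaced by a leader--follower hierarchy in order to handle more. We show that the hierarchy can be dispensed with. On the complete graph, unit distance gains and the area gain $8/n$ give almost global convergence to the desired shape, without reflection, for every $n$ and every shape. On every triangulated Laman graph, explicit unequal gains do the same for every target with nonzero edge lengths. If these lengths have bounded ratio, the ratio of the largest gain to the smallest is polynomial in $n$. It is bounded independently of $n$ if, in addition, the desired triangles do not overlap and their angles are bounded below. Counterexamples show that the order $1/n$ is necessary on the complete graph, and that gains of bounded ratio cannot serve all triangulated Laman formations.
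\end{abstract}

\section{INTRODUCTION}

Distance-based formation control lets each agent work in its own coordinate frame \cite{OPA2015}. Its standard gradient law is locally convergent for infinitesimally rigid targets \cite{KBF2009}, but two obstacles stand in the way of a global result. On sparse graphs, distances do not determine the shape. Thus triangulated formations reach the right distances from almost all initial states \cite{CBB2017}, but any triangle may end up flipped. On dense graphs, the potential can have local minima with wrong distances, and this occurs even for the complete graph \cite{Song2025,CMRB2026}. For the complete graph such minima were recently shown to disappear when the agents are given one extra dimension \cite{YZ2026}. Planar vehicles do not have that option.

Anderson et al.\ \cite{ASSAS2017} added signed-area errors to the potential, and analyzed the resulting undirected gradient law for one triangle and for two. Sugie et al.\ \cite{SASD2018} pointed out the difficulty of going beyond four agents. They changed the law instead, so that each agent follows two earlier agents which do not react to it, and treated equilateral triangles. Other triangles were treated within this directed approach in \cite{CSAS2019,LQZK2019,STAS2020}. Kwon et al.\ \cite{KSAA2022} developed a rigidity theory for distance and area constraints, and obtained almost global convergence of a gradient-based law for triangulated targets. Reflections can also be excluded by different controllers, which use complex Laplacians with leaders \cite{LWHF2014}, best-fitting rotations \cite{ALSZ2016}, or internal phases and communication \cite{ZWG2026}. To our knowledge, for the common potential of \cite{ASSAS2017}, no earlier work gives a gain which works on all complete graphs, or gains for triangulated formations whose ratio stays bounded, or even polynomial, as $n$ grows.

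The purpose of this paper is to establish almost global convergence of the law of \cite{ASSAS2017} for any number of agents, changing nothing but its constant gains. There are two main results. Theorem 1 shows that on the complete graph the area gain $8/n$ removes every incorrect local minimum, whatever the target. Signed areas therefore do in the plane what the extra dimension does in \cite{YZ2026}, and they exclude the mirror image too. Theorem 2 gives explicit gains for all triangulated Laman graphs. They use at most $1+\log_2 n$ orders of magnitude, however long the construction sequence is. Four orders suffice for every such formation made of non-overlapping equilateral triangles. Theorem 3 covers triangulations with interior vertices and holes, without a bound on the gains, and Theorem 4 shows what no choice of gains can achieve. Collision avoidance is not addressed.

Section II states the problem. Section III gives the gains and the proofs. Examples are in Section IV, and Section V concludes.

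\section{PROBLEM SETTING}

Identify the plane with ${\bf C}$, with imaginary unit $\ii$. The agents obey
\[
\dot p_i=u_i,\qquad p_i\in{\bf C},\quad i\in{\cal V}=\{1,\dots,n\},
\]
and sense relative positions along a connected undirected graph ${\cal G}=({\cal V},{\cal E})$. Let ${\cal C}$ be the set of triangles (three-agent cliques) of ${\cal G}$, each listed once. The signed area of $T=(i,j,k)$ is
\[
Z_T=\tfrac12\im\big(\overline{(p_j-p_i)}\,(p_k-p_i)\big).
\]
A target $q\in{\bf C}^n$ is given, whose points are not all equal. Its edge lengths are $d_e$ and its signed areas are $Z_T^*$. The set ${\cal P}$ of correct formations consists of the translates and rotations of $q$. Reflections are not allowed.

With positive gains $w_e$ and $K_T$, the potential is
\begin{equation}\label{eq:V}
\begin{split}
V={}&\frac14\sum_{e=\{i,j\}\in{\cal E}}w_e\big(|p_i-p_j|^2-d_e^2\big)^2\\
&+\frac12\sum_{T\in{\cal C}}K_T(Z_T-Z_T^*)^2,
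\end{split}
\end{equation}
and every agent applies
\begin{equation}\label{eq:law}
u_i=-\nabla_{p_i}V.
\end{equation}
Gradients and Hessians are taken in real coordinates. Agent $i$ needs only the relative positions of its neighbors, in a local frame of the correct handedness. The \emph{spread} of the gains is the largest of all the numbers $w_e,K_T$ divided by the smallest.

The objective is \emph{almost global convergence}: $p(t)$ should tend to a point of ${\cal P}$ for all $p(0)$ outside a set of measure zero. Call $p$ a \emph{second-order point} if $\nabla V(p)=0$ and $\nabla^2V(p)\succeq0$. Call $V$ \emph{benign} if
\begin{itemize}
\item[(A)] every second-order point belongs to ${\cal P}$;
\item[(B)] on ${\cal P}$, the kernel of $\nabla^2V$ consists only of the infinitesimal translations and rotations.
\end{itemize}
The following standard argument reduces the objective to these conditions.

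{\bf Lemma 1:}~If $V$ is benign, then \eqref{eq:law} is almost globally convergent, and trajectories which tend to ${\cal P}$ do so exponentially.

{\bf Proof:}~The centroid is constant, $V$ does not increase, and ${\cal G}$ is connected, so trajectories are bounded. By \L ojasiewicz's theorem, a bounded trajectory of an analytic gradient system converges to an equilibrium (see \cite{AK2006}). By (A), an equilibrium outside ${\cal P}$ has an unstable eigenvalue. By the center-stable manifold theorem \cite[Thm.~III.7]{Shub1987}, it has a neighborhood in which the points whose forward orbits never leave lie in a submanifold of positive codimension. Countably many such neighborhoods cover the incorrect equilibria. The flow maps at integer times are local diffeomorphisms, so the initial states attracted to these equilibria form a null set. Finally, (B) gives $\|\nabla V\|^2\ge cV$ near ${\cal P}$ for some $c>0$, which yields the exponential rate. {\bf (QED)}

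\begin{remark}
In \cite{SASD2018} each agent descends its own potential, and the analysis reduces to one agent with two pinned neighbors. Under \eqref{eq:law} every error acts on all the agents involved in it. There is no leader, and the closed loop is not a cascade.
\end{remark}

\section{PROPOSED METHOD}

Both main results rest on one observation. Inner products and signed areas are given by the real and imaginary parts of the products $\bar p_ip_j$. For a suitable area gain, the two parts enter $V$ with equal weight. We use this first on the complete graph, and then one triangle at a time.

\subsection{Analysis for the complete graph}

{\bf Theorem 1:}~Let ${\cal G}$ be the complete graph on $n\ge3$ agents, and let
\[
w_e=1\quad(e\in{\cal E}),\qquad K_T=8/n\quad(T\in{\cal C}).
\]
Then $V$ is benign for every target $q$. In particular, \eqref{eq:law} is almost globally convergent.

{\bf Proof:}~Write $\av{f}=\frac1n\sum_if_i$, with products of vectors taken entrywise. By translation invariance we may assume $\av p=\av q=0$, and consider only variations $v$ with $\av v=0$. Put
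\begin{gather*}
\sigma=\av{|p|^2},\quad \tau=\av{|q|^2}>0,\quad m=\av{\bar qp},\\
\delta_i=|p_i|^2-|q_i|^2,\quad \gamma_{ij}=\bar p_ip_j-\bar q_iq_j .
\end{gather*}

First we rewrite $V$. The squared-distance error of a pair is $\delta_i+\delta_j-2\re\gamma_{ij}$, and the area error of a triple is $\frac12\im(\gamma_{ij}+\gamma_{jk}+\gamma_{ki})$. Both vanish when an index is repeated. The rows and columns of $\gamma$ sum to zero, so all cross terms containing $\gamma$ cancel when the squares are summed over ordered pairs and triples. Hence the distance part of $V$ is
\[
\frac{n^2}{4}\big(\av{\delta^2}+\av\delta^2\big)+\frac12\sum_{i,j}(\re\gamma_{ij})^2 ,
\]
and, for a common area gain $K$, the area part is
\[
\frac{nK}{16}\sum_{i,j}(\im\gamma_{ij})^2 .
\]
When $K=8/n$ the two sums have the same coefficient. Since $\sum_{i,j}|\gamma_{ij}|^2=n^2(\sigma^2+\tau^2-2|m|^2)$, we obtain $V=n^2F/4$ with
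\begin{equation}\label{eq:F}
F=\av{\delta^2}+3(\sigma-\tau)^2+4(\sigma\tau-|m|^2).
\end{equation}
All three terms are nonnegative. By the equality case of the Cauchy--Schwarz inequality, $F=0$ only on ${\cal P}$.

Next, define $a_i=\delta_i+3\sigma-\tau$ and the Hermitian form
\[
S(x,v)=\av{a\bar xv}-2\,\overline{\av{\bar qx}}\,\av{\bar qv}.
\]
Expanding \eqref{eq:F} for real $s$ gives
\[
F(p+sv)=F(p)+4s\re S(p,v)+2s^2Q(v)+O(s^3),
\]
where
\begin{equation}\label{eq:Q}
Q(v)=S(v,v)+2\av{(\re\bar pv)^2}+6\av{\re\bar pv}^2 .
\end{equation}
Let $p$ be a second-order point. Then $Q\ge0$. Using both $v$ and $\ii v$, we also have $S(p,v)=0$ whenever $\av v=0$.

Now move a single agent $i$. Choose $\xi$ with $|\xi|=1$ and $\re\bar p_i\xi=0$. Let $v_i=(1-1/n)\xi$, and $v_j=-\xi/n$ for $j\ne i$. Then $\re\bar p_jv_j=-\frac1n\re\bar p_j\xi$ for every $j$, including $j=i$. So the last term of \eqref{eq:Q} is zero, and the middle term is at most $2\sigma/n^2$. From $\av a=4\sigma-2\tau$ and $a_i+|q_i|^2=|p_i|^2+3\sigma-\tau$,
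\[
S(v,v)=\frac{a_i}{n}+\frac{\av a-2a_i-2|q_i|^2}{n^2}
=\frac{a_i}{n}-\frac{2|p_i|^2+2\sigma}{n^2}.
\]
Therefore $Q(v)\ge0$ implies
\begin{equation}\label{eq:apos}
a_i\ge 2|p_i|^2/n\ge0\qquad(i\in{\cal V}).
\end{equation}

The equations $S(p,p)=0$ and $S(p,q)=0$ read
\[
\av{a|p|^2}=2|m|^2,\qquad \av{a\bar pq}=2\bar m\tau .
\]
If $m=0$, the first equation and \eqref{eq:apos} force $p=0$. Then $a_i=-|q_i|^2-\tau<0$, contrary to \eqref{eq:apos}. So $m\neq0$. The Cauchy--Schwarz inequality with the weights $a_i\ge0$ gives
\[
4|m|^2\tau^2\le2|m|^2\av{a|q|^2},
\]
that is, $S(q,q)\ge0$. On the other hand,
\begin{align*}
-S(q,q)&=S(p,p)-S(q,q)=\av{a\delta}-2|m|^2+2\tau^2\\
&=\av{\delta^2}+3(\sigma-\tau)^2+2(\sigma\tau-|m|^2)\ge F/2 .
\end{align*}
Thus $F=0$, which proves (A).

At $p=q$ we have $a_i=2\tau$, so $S(v,v)\ge0$, with equality only for $v=\lambda q$, $\lambda\in{\bf C}$. The other terms of \eqref{eq:Q} then vanish only if $\re\lambda=0$. This proves (B). {\bf (QED)}

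\begin{remark}
The formula for the distance part of $V$ is known \cite{CMRB2026}, and motions of one agent perpendicular to its position vector are also used in \cite{YZ2026}. The new step is \eqref{eq:F}, which makes $S$ a diagonal form minus a form of complex rank one.
\end{remark}

\subsection{Gain assignment for triangulated Laman graphs}

A \emph{triangulated Laman graph} is built from one edge by repeatedly joining a new vertex to both ends of an existing edge. The following facts are immediate by induction on this construction. There are $2n-3$ edges and $n-2$ triangles. The graph whose nodes are the edges and the triangles, with each triangle joined to its three sides, is a tree, which we call the \emph{incidence tree}. Deleting a triangle $T$ from it leaves three \emph{branches} $B(T,e)$, one for each side $e$ of $T$. Each branch is a triangulated Laman graph (possibly a single edge), and two branches share only one vertex of ${\cal G}$, namely the common end of the two sides.

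Let $n\ge3$ and $d_e>0$ for all $e$. Let $\rho\ge1$ be the largest ratio of two desired side lengths within one triangle, and put
\[
\Lambda=(2\rho)^{17}.
\]
The gains are chosen in three steps.

Step 1 (levels). Remove the triangles in rounds $1,2,\dots,h$. In each round, every remaining triangle which has a side lying in no other remaining triangle selects one such side as its \emph{base}. All these triangles are then removed together. The most recently constructed remaining triangle always qualifies, so the process ends. The other two sides of a triangle are its \emph{legs}. A triangle removed in round $l$, and its base, have \emph{level} $l$. An edge which is never a base is a \emph{bar}, and has level $h+1$. Write $\ell(e)$ for the level of $e$. Distinct triangles have distinct bases, and each leg of a triangle has a higher level than its base.

Step 2 (loads). Call $f$ a \emph{child} of $e$ if $e$ is a leg of the triangle with base $f$. Children, their children, and so on, are \emph{descendants}. Working upward in level, define
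\begin{equation}\label{eq:nu}
\nu_e=1+\sum_{f\text{ child of }e}\nu_f .
\end{equation}

Step 3 (gains). Set
\begin{equation}\label{eq:gains}
w_e=\nu_e\Lambda^{\ell(e)}/d_e^4,\qquad K_T=8\,w_{{\rm base}(T)} .
\end{equation}

{\bf Theorem 2:}~Let ${\cal G}$ be a triangulated Laman graph, let all $d_e$ be positive, and use the gains \eqref{eq:gains}. Put $r=\max_ed_e/\min_ed_e$. Then:

(i) $V$ is benign, so \eqref{eq:law} is almost globally convergent.

(ii) $h\le\log_2n$, and the spread is at most $r^4n^{1+\log_2\Lambda}$.

(iii) If the desired triangles have disjoint interiors and all their angles are at least $\phi>0$, then $h$ and the spread are bounded in terms of $r$ and $\phi$ alone. If they are also equilateral, then $h\le3$.

The proof of (i) is a maximum principle. We find the edge whose error, weighted according to its level, is largest. We then construct a motion which changes that error and disturbs only the descendants of the edge. No estimate involves $n$.

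{\bf Proof:}~For $e=\{i,j\}$ define a complex error $E_e$ by
\[
\re E_e=\frac{|p_i-p_j|^2-d_e^2}{2d_e^2},\qquad
\im E_e=-\frac{2(Z_T-Z_T^*)}{d_e^2}
\]
if $e$ is the base of $T$. For a bar, take the same real part and $\im E_e=0$. With $\kappa_e=\nu_e\Lambda^{\ell(e)}$, the gains \eqref{eq:gains} give
\[
V=\sum_{e\in{\cal E}}\kappa_e|E_e|^2 .
\]
Suppose that $p$ is a second-order point with $V(p)>0$. Along every smooth curve through $p$, the first derivative of $V$ is zero and the second is nonnegative. Put
\[
A=16\rho^3,\qquad \eta=1/(200\rho^8).
\]
Choose $e=\{i,j\}$ maximizing $A^{\ell(e)}|E_e|$, and let $\eps=|E_e|>0$. Then
\begin{equation}\label{eq:max}
|E_f|\le A^{\ell(e)-\ell(f)}\eps\qquad(f\in{\cal E}).
\end{equation}
The errors $E_f$ are unchanged when $p$ and $q$ are scaled together, so we may assume $d_e=1$.

\emph{A cut through $e$.} Let $B={\cal G}$ if $e$ is a bar, and $B=B(T,e)$ if $e$ is the base of $T$. The edges of $B$ which are not bases of triangles of $B$ are $e$ and the bars in $B$. Their number is one less than the number of vertices of $B$. They connect $B$, by downward induction on the level, because the ends of each base are joined by two legs of higher level. So they form a spanning tree of $B$. Delete $e$ from this tree, and let $J$ be the vertex set of the component containing $j$.

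Say that an edge of $B$ \emph{crosses} if exactly one of its ends is in $J$. A triangle of $B$ with vertices both in and outside $J$ has two crossing sides, and hence a crossing leg. Every crossing edge other than $e$ is the base of such a triangle. By downward induction on the level, the bases of all such triangles are descendants of $e$. Consequently, translating the agents of $J$ changes no error in $B$ except those of $e$ and its descendants. Let $1_J$ be the indicator vector of $J$, and define
\[
R(\xi)=\frac1{\kappa_e}\sum_{f\text{ descendant of }e}\kappa_f\,|E_f(p+\xi1_J)|^2,\quad \xi\in{\bf C}.
\]

\emph{Effect of the descendants.} We claim that
\begin{equation}\label{eq:R}
|\nabla R(0)|\le\eta\eps\sqrt{1+2\eps},\quad
\|\nabla^2R(0)\|\le\eta(1+2\eps).
\end{equation}
Let $f$ be a descendant of level $\ell(e)-g$. It is reached from $e$ in at most $g$ generations, so $d_f\ge\rho^{-g}$. By \eqref{eq:max}, all three sides of its triangle have errors at most $A^g\eps$ in modulus. Their actual lengths are therefore at most
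\[
L=\rho\,d_fA^{g/2}\sqrt{1+2\eps}.
\]
Translate $J$ at unit speed along a line. Up to a translation of the whole triangle, at most one of its vertices moves. Half the squared length of $f$ then has first derivative at most $L$ and second derivative at most $1$ in modulus. Twice the signed area is an affine function with slope at most $L$ in modulus. Thus
\[
|E_f'|\le\sqrt2\,\rho^{g+1}A^{g/2}\sqrt{1+2\eps},\qquad |E_f''|\le\rho^{2g}.
\]
With $C_g=5\rho^2(\rho^2A^{3/2})^g$, it follows that
\[
\big|(|E_f|^2)'\big|\le C_g\eps\sqrt{1+2\eps},\quad
\big|(|E_f|^2)''\big|\le C_g(1+2\eps).
\]
By induction from \eqref{eq:nu}, the numbers $\nu_f$ of the descendants of $e$ at any one level sum to at most $\nu_e$. So the ratios $\kappa_f/\kappa_e$ at level $\ell(e)-g$ sum to at most $\Lambda^{-g}$. Since $\rho^2A^{3/2}/\Lambda\le2^{-11}\rho^{-10}$,
\[
\sum_{g\ge1}C_g\Lambda^{-g}\le10\cdot2^{-11}\rho^{-8}\le\eta ,
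\]
and \eqref{eq:R} follows.

\emph{The case where $e$ is a bar.} Let $v=p_j-p_i$, and translate $J$ by $\xi$. Up to an additive constant, $V/\kappa_e$ becomes
\[
\tfrac14(|v+\xi|^2-1)^2+R(\xi).
\]
The first-order condition and \eqref{eq:R} give $2\eps|v|\le\eta\eps\sqrt{1+2\eps}$. Now $|v|^2=1\pm2\eps$, and this inequality excludes the plus sign. Hence $\eps\le1/2$ and $|v|^2\le\eta^2/2$. The second derivative in a unit direction perpendicular to $v$ is then at most $\eta^2/2-1+2\eta<0$, a contradiction.

\emph{The case where $e$ is the base of $T=(o,i,j)$.} Let $v_1=p_i-p_o$ and $v_2=p_j-p_o$. Let $v_1^*,v_2^*$ be their values at $q$, with lengths $a,b\in[1/\rho,\rho]$. Since $2Z_T=\im\bar v_1v_2$, we have $E_e=G-H$, where
\[
H=\bar v_1v_2,\quad
G=\overline{v_1^*}\,v_2^*+\tfrac12\big(|v_1|^2-a^2+|v_2|^2-b^2\big).
\]
This is where the factor $8$ in \eqref{eq:gains} is used. The legs have higher levels than $e$. So \eqref{eq:max} gives, with $\theta=2\eps/A$,
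\[
\big||v_1|^2-a^2\big|\le\theta a^2,\qquad \big||v_2|^2-b^2\big|\le\theta b^2 .
\]
It follows that $|H|\le(1+\theta)ab$ and
\[
\big||G|-ab\big|\le\theta(a^2+b^2)/2\le\theta\min\{\rho^2,\rho ab\}.
\]
Hence $\eps\le|G|+|H|\le2\rho^2+2\theta\rho^2\le2\rho^2+\eps/2$. Therefore $\eps\le4\rho^2$ and $\theta\le1/(2\rho)$. We now also have $|H|\ge(1-\theta)ab$, so both $|G|$ and $|H|$ are at least $ab/2$, and
\begin{equation}\label{eq:GH}
M:=2|G||H|\ge\frac1{2\rho^4},\quad
\big||G|-|H|\big|\le2\theta\rho^2\le\frac\eps2 .
\end{equation}
Let $\psi=\arg(H/G)$. From $\eps^2=(|G|-|H|)^2+M(1-\cos\psi)$ we get
\begin{equation}\label{eq:angle}
M(1-\cos\psi)\ge3\eps^2/4 .
\end{equation}

Rotate the branch $B(T,\{o,j\})$ about $p_o$ by an angle $s$, translate $J$ by $\xi(s)=({\rm e}^{\ii s}-1)v_2$, and keep all other agents fixed. The two motions agree at $j$, the only agent subject to both. The errors in the branches of the two legs do not change. Up to an additive constant, $V/\kappa_e$ becomes
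\[
-M\cos(\psi+s)+R(\xi(s)).
\]
Here $|\xi'|=|\xi''|=|v_2|\le\sqrt2\rho$ and $1+2\eps\le9\rho^2$. By \eqref{eq:R}, the first- and second-order conditions at $s=0$ give
\begin{align*}
|M\sin\psi|&\le5\eta\rho^2\eps,\\
M\cos\psi&\ge-18\eta\rho^4-5\eta\rho^2\eps\ge-38\eta\rho^4\ge-\frac1{4\rho^4}.
\end{align*}
By \eqref{eq:GH}, the second line implies $M(1+\cos\psi)\ge1/(4\rho^4)$. Multiplying this by \eqref{eq:angle} and using the first line,
\[
\frac{3\eps^2}{16\rho^4}\le M^2\sin^2\psi\le25\eta^2\rho^4\eps^2=\frac{\eps^2}{1600\rho^{12}},
\]
which is again a contradiction.

So $V=0$ at every second-order point. The sides and the signed area of a triangle determine $|v_1|$, $|v_2|$ and $\bar v_1v_2$, and so determine the triangle up to translation and rotation. Adjacent triangles share an edge of positive length, and hence undergo the same rigid motion. This gives (A). A velocity in the kernel of the Hessian at $q$ preserves all distances and areas in \eqref{eq:V} to first order. In each triangle, this means $\dot v_1=\ii\alpha v_1$ and $\dot v_2=\ii\beta v_2$ with $\alpha,\beta$ real and $(\beta-\alpha)\bar v_1v_2=0$. So each triangle moves rigidly, and (B) follows in the same way. This proves (i).

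\emph{Size of the gains.} A triangle of level $l\ge2$ survived round $l-1$. So each of its sides lies in another triangle of level at least $l-1$. Start from a triangle of level $h$ and move outward $h-1$ times. As the incidence graph is a tree, we find $3\cdot2^{h-1}-2$ distinct triangles. This number is at most $n-2$, so $h\le\log_2n$. Next, $\nu_e$ counts the chains of children starting at $e$, including the trivial chain. Such a chain is a path in the incidence tree and is determined by its last edge, so $\nu_e\le n-1$. The spread is at most $r^4\Lambda^h\max_e\nu_e$, which proves (ii).

For (iii), scale the target so that $\min_ed_e=1$. The triangles just found lie in a disc of radius $hr$, and each has area at least $\frac12\sin\phi$. Thus
\[
(3\cdot2^{h-1}-2)\sin\phi\le2\pi h^2r^2,
\]
which bounds $h$. Every edge lies in at most two triangles, so a base has at most one child and a bar at most two. Hence $\nu_e\le2h+1$. Since $\rho\le r$, the spread is bounded. Finally, if $h\ge4$, seven of the triangles found share a vertex. This is impossible for non-overlapping equilateral triangles. {\bf (QED)}

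\subsection{Triangulations with interior vertices or holes}

A triangulated region with an interior vertex or a hole has more than $2n-3$ edges. For such graphs a perturbation argument gives suitable gains, though with no bound on their spread.

{\bf Theorem 3:}~Suppose that all $d_e$ are positive, that $\{1,2\}\in{\cal E}$, and that each agent $k\ge3$ forms a triangle with two agents of smaller index. Then there are positive gains, on all edges and all triangles, for which $V$ is benign.

Such a numbering exists whenever the triangles cover the agents and are connected through shared sides.

{\bf Proof:}~The potential of the single edge $\{1,2\}$ is benign. Suppose that a benign potential $V_0(z)$ has been found for the first $k-1$ agents, and let $y=p_k$. Let $W(z,y)$ consist of the two new distance terms of the given triangle, with gain $1$, and its area term, with gain $4$. Let $\widetilde W$ collect, with unit gains, the other terms which involve agent $k$ and earlier agents. We show that $V_0+\eps W+\eps^2\widetilde W$ is benign for small $\eps>0$.

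When $z$ is correct, place the origin midway between the two earlier agents of the triangle. Let $d$ be their distance, $y^*$ the correct position of agent $k$, and $\Delta=|y|^2-|y^*|^2$. Then
\begin{equation}\label{eq:pin}
W=\tfrac12\Delta^2+\tfrac12d^2|y-y^*|^2 .
\end{equation}
A second-order point of \eqref{eq:pin} has $(2\Delta+d^2)y=d^2y^*$ and $2\Delta+d^2\ge0$. Comparing moduli gives $\Delta=0$, so $y=y^*$. (That the gain $4$ works for every pinned triangle is due to \cite{CSAS2019}.) The Hessian of \eqref{eq:pin} at $y^*$ is positive definite, so (B) is inherited from $V_0$.

Suppose that incorrect second-order points $(z^\eps,y^\eps)$ exist along a sequence $\eps\to0$, normalized by $p_1=0$. Write the potential as $\sum g(X-X^*)^2$, where each $X$ is a squared distance or an area. Stationarity under scaling gives $\sum gX^2=\sum gXX^*$, and so $\sum gX^2\le\sum g(X^*)^2$. Hence $z^\eps$ is bounded. For bounded $z$,
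\[
y\cdot\nabla_y(W+\eps\widetilde W)\ge2|y|^4-C(1+|y|^3),
\]
so $y^\eps$ is bounded too. At a limit point $(z,y)$, $z$ is a second-order point of $V_0$, and $y$ is one of $W(z,\cdot)$. So the limit point is correct.

After a rigid motion we can therefore write $z^\eps=z^*+\zeta$ and $y^\eps=y^*+\omega$. Here $(z^*,y^*)$ is the target, $(\zeta,\omega)\to0$, and $\zeta$ is orthogonal to the infinitesimal rigid motions at $z^*$. By (B) for $V_0$ and by \eqref{eq:pin}, the derivative of the potential at $(z^\eps,y^\eps)$ in the direction $(\zeta,\omega)$ is at least
\[
c|\zeta|^2+\eps\big(c|\omega|^2-C|\zeta|^2\big)-C\eps^2\big(|\zeta|^2+|\omega|^2\big),
\]
with $c,C>0$ independent of $\eps$. For small $\eps$ this is positive, which contradicts stationarity. {\bf (QED)}

\subsection{Limits on the choice of gains}

{\bf Theorem 4:}~There is a constant $c>0$ such that the following hold.

(i) Let ${\cal G}$ be complete, with $n$ odd and sufficiently large, $w_e\equiv1$ and $K_T\equiv K$. If $K\le1/n$ or $K\ge60/n$, then almost global convergence fails for some target.

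(ii) For every sufficiently large $n$ divisible by $4$, there is a triangulated Laman formation of overlapping equilateral triangles for which almost global convergence requires spread at least $cn$. For this formation, $w_e\equiv1$ and $K_T\equiv K$ fail for every $K>0$.

(iii) For every sufficiently large even $n$, there is a ring of non-overlapping, nearly equilateral triangles for which almost global convergence requires spread at least $cn$.

Thus neither the non-overlap assumption nor the Laman assumption can be dropped from Theorem 2(iii).

{\bf Proof:}~In each case we find a state $\hat p$ such that every path from $\hat p$ to ${\cal P}$ must climb to a fixed level of $V$ above $V(\hat p)$. No trajectory starting near $\hat p$ can then tend to ${\cal P}$.

(i) Let $n=2k+1$. The target has $k$ agents at each of $\pm1$, and one agent at $y^*$. For a general state, use a frame in which the two groups have centroids $\pm b$, with $b\ge0$. Let $s_\pm$ be the mean squared distances of the groups from their centroids, and let $y$ be the position of the last agent. Jensen's inequality, applied to each class of terms, gives
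\begin{align*}
V\ge{}&\tfrac{k^2}{2}(s_+^2+s_-^2)+\tfrac{k^2}{4}(4b^2+s_++s_--4)^2\\
&+\tfrac k4\textstyle\sum_\pm\big(|y\mp b|^2+s_\pm-|y^*\mp1|^2\big)^2\\
&+\tfrac{Kk^2}{2}(b\im y-\im y^*)^2 .
\end{align*}
Where $V\le801k$, the quantities $s_\pm$ and $b-1$ are $O(k^{-1/2})$, and $y$ is bounded. For any fixed $\kappa\in[0,kK]$ we then have $V/k\ge U_\kappa(y)-O(k^{-1/2})$, where
\begin{align*}
U_\kappa(y)={}&\tfrac12(|y|^2-|y^*|^2)^2+2\big(\re(y-y^*)\big)^2\\
&+\tfrac\kappa2\big(\im(y-y^*)\big)^2 .
\end{align*}
When both groups are correctly placed, $V=kU_{kK}(y)$.

If $K\le1/n$, take $y^*=2\ii$, and let $\hat p$ have correct groups and $y=-2\ii$. Then $V(\hat p)\le4k$, while $U_0\ge6$ on the line $\im y=0$. If $K\ge60/n$, then $kK\ge25$. Take $y^*=10+\ii$ and $y=-10+\ii$, so that $V(\hat p)=800k$. On the line $\re y=0$ we have $U_{25}\ge812$, as is seen by treating $|y|\le8$ and $|y|\ge8$ separately. For large $k$, neither line can be crossed.

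(ii) Take unit equilateral triangles on $\{1,2,3\}$ and $\{1,2,4\}$. Attach $D$ further unit equilateral triangles, called pages, to each of the edges $\{1,2\}$, $\{2,3\}$, $\{1,3\}$ and $\{1,4\}$. Then $n=4D+4$. Two unit sides and the area $\sqrt3/4$ force the third side to have squared length $1$ or $3$. By compactness there is therefore $c_0>0$ with the following property. If one of these four edges has squared length $0.9$ or $1.1$, then its pages contribute at least $c_0Dg_{\min}$ to $V$, where $g_{\min}$ is the smallest gain.

Obtain $\hat p$ by reflecting the triangle $T=(1,2,3)$ and moving its three branches rigidly to fit. Then $V(\hat p)=3K_T/8$. If this is less than $c_0Dg_{\min}$, the squared sides of $T$ stay in $(0.9,1.1)$, and $T$ stays reflected. So almost global convergence requires $K_T/g_{\min}\ge8c_0D/3$.

Now let $w_e\equiv1$, $K_T\equiv K$ and $c_0D>10^4$. The last inequality excludes $K\le10^4$. For $K>10^4$, start from the target and rotate agent 4, with the pages on $\{1,4\}$, about agent 1. Stop when the angle between $\{1,2\}$ and $\{1,4\}$ has grown from $60^\circ$ to $120^\circ$. Only the length of $\{2,4\}$ is now wrong, and $V(\hat p)=1$. The squared lengths of $\{1,2\}$ and $\{1,4\}$ stay in $(0.9,1.1)$. A right angle between them would cost at least $\frac K2(0.45-\sqrt3/4)^2>1.4$, so the angle stays obtuse.

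(iii) Index the agents modulo $n$, with edges $\{k,k+1\}$ and $\{k,k+2\}$. For $\mu=1,2$ let
\[
p_k^{(\mu)}=\Big(\frac{n}{4\pi\mu}+(-1)^k\frac{\sqrt3}{4}\Big){\rm e}^{2\pi\ii\mu k/n},
\]
and take $q=p^{(1)}$ and $\hat p=p^{(2)}$. This imitates the twisted states of oscillator rings \cite{WSG2006}. Corresponding triangles of $q$ and $\hat p$ have the same orientation and are within $O(1/n)$ of a unit equilateral triangle. So $V(\hat p)\le Cg_{\max}/n$, where $g_{\max}$ is the largest gain and $C$ is an absolute constant.

There is an absolute $c_1>0$ such that $V<c_1g_{\min}$ keeps every pair of adjacent triangles close to a rhombus. Then the vectors $p_{k+2}-p_k$ and $p_{k+3}-p_{k+1}$ are nonzero and make an angle smaller than $\pi/2$. The sum over $k$ of these signed angles is continuous and is a multiple of $2\pi$. It equals $4\pi$ at $\hat p$ and $2\pi$ on ${\cal P}$. So almost global convergence requires $Cg_{\max}/n\ge c_1g_{\min}$. {\bf (QED)}

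\begin{remark}
Some agents coincide in the targets of (i) and (ii). For any fixed gains the barriers are strict, so they persist when the target is perturbed slightly to separate these agents.
\end{remark}

\section{EXAMPLES}

First, take seven agents on the complete graph, with target $(-2,-1,0,1,2,\ii,-\ii)$. Without area terms, the state $(-2,-1,0,1,2,\ii,\ii)$ is an incorrect second-order point \cite{CMRB2026,YZ2026}. By Theorem 1, no incorrect second-order point remains when $K=8/7$.

Second, take a strip of unit equilateral triangles $(k,k+1,k+2)$, $1\le k\le n-2$. Every triangle is removed in round 1, with base $\{k,k+2\}$. After division by $\Lambda$, the gains \eqref{eq:gains} are $1$ on these edges and $8$ on all areas. They are $3\Lambda$ on the edges $\{k,k+1\}$, except for $2\Lambda$ on the first and the last. These gains work for a strip of any length, whereas the hierarchy of \cite{SASD2018} would have a depth proportional to $n$.

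Third, take the ten-agent formation of \cite{SASD2018}, with unit sides and the eight triangles controlled there. Seven triangles are removed in round 1, and $(2,3,5)$ is removed in round 2. One admissible choice of bases gives the following gains.
\begin{center}
\begin{tabular}{c|l}
$w_e$ & edges\\ \hline
$\Lambda$ & 1--2, 2--4, 3--6, 5--8, 5--9, 7--8, 9--10\\
$2\Lambda^2$ & 2--3\\
$2\Lambda^3$ & 1--3, 4--7, 6--10\\
$3\Lambda^3$ & 4--5, 5--6, 4--8, 6--9\\
$4\Lambda^3$ & 2--5, 3--5
\end{tabular}
\end{center}
The area gain is $16\Lambda^2$ for $(2,3,5)$ and $8\Lambda$ for the other triangles. If the edge 8--9 and the triangle $(5,8,9)$ are included as well, Theorem 3 applies.

\section{CONCLUSIONS}

The undirected distance and area law can bring any number of planar agents to a desired shape, without reflection, from almost every initial state. On the complete graph the single area gain $8/n$ works for all targets. On triangulated Laman graphs with nonzero desired lengths, explicit graded gains work. Their spread does not grow with $n$ for non-overlapping formations with bounded length ratios and angles bounded below, and it must grow for some other formations. The constant $\Lambda=(2\rho)^{17}$ comes from crude estimates and is too large for direct practical use. It remains open whether equal gains suffice for non-overlapping equilateral Laman formations, and whether a bounded spread suffices for lattice patches with interior vertices but no holes.

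\end{document}
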